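\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\calE}{\mathcal E}
\newcommand{\calI}{\mathcal I}
\newcommand{\calJ}{\mathcal J}
\newcommand{\range}{\operatorname{range}}

\begin{document}
\title{Three Perpendiculars and Minimax Kernel Subset Refitting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A kernel ridge predictor can be refitted from a subset of its responses.
Song determined the response ellipsoids on which this refit is minimax for all
subsets and queries, and showed that tests on one or two responses recognize
them. We give a simpler, self-contained proof of the full theorem, with no
restriction on the rank or diagonal of the kernel. The refit and the minimax
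decoder are orthogonal projections of one vector in two inner products.
If these projections agree on a coordinate line and on a coordinate plane
containing it, with distinct feet, the inner products share a right angle in
that plane. These right angles give the characterization. The same argument
shows that one generic query can replace all of the pair-specific test queries.
\end{abstract}

\section{Introduction}
Suppose that the responses of a kernel ridge problem lie in a known ellipsoid
and that only some of them are read. One may refit on those responses with the
same ridge parameter, or use the decoder with least worst-case deviation from
the full fit. The main theorem of \citet[Theorem~5, ``Finite local
characterization'']{song2026} says exactly when the two rules always coincide,
and reduces the question to three tests per pair of responses.

Section~\ref{sec:proof} derives that theorem from an elementary picture.
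Drop perpendiculars from a point to a plane and to a line in that plane.
The segment joining the two feet is then perpendicular to the line.
The tests say that two inner products, one from the kernel and one from the
ellipsoid, produce the same two feet. The segment is therefore perpendicular to
the line in both, which makes the corresponding rows of their matrices
proportional. Conversely, proportional rows give the same normal equations.
The only calculation is a $2\times2$ determinant showing that the feet differ.

Section~\ref{sec:fixed} observes that any query with distinct feet will do.
The training queries suffice, as does almost every single query.

\section{Related Work}
The theorem, its test queries, and the idea of comparing a singleton with a pair
containing it are due to \citet{song2026}, whose proof is the only earlier one
we know. That proof first obtains a Schur-complement formula for the minimax
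radius, a matrix decomposition of the risk, and a quadratic formula for the
excess risk. It then derives contrast identities for a defect matrix, solves
each pair system in closed form, and treats pairs with a zero kernel diagonal
entry separately. Its converse substitutes into the decoder one graph component
at a time. Here the segment between the feet takes the place of the contrast,
and the three risk formulas, the pair solution, the case distinction and the
componentwise substitution are not needed. The determinant that remains is the
numerator of one of Song's pair coefficients.

The ingredients are classical. Minimax recovery by projection, with a lower
bound from two opposite inputs, belongs to optimal recovery
\citep{golomb1959,micchelli1977}. The projection form of a ridge predictor is
its familiar reading as a Gaussian conditional mean \citep{kanagawa2018}.
\citet{kruskal1968} compared least-squares and Gauss--Markov estimators as
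projections in two inner products. The picture above is the theorem of the
three perpendiculars \citep[see][]{itoh2015}; its regression counterpart is the
omitted-variable formula of \citet{cochran1938}. These citations are for credit
only. The proofs below assume just Cauchy--Schwarz and the basic properties of
orthogonal projection.

\section{Problem Setup}
Fix $n\ge2$, symmetric $n\times n$ matrices $K\succeq0$ and $W\succ0$, and
$\lambda>0$. Put $G=K+\lambda I$. Responses $y$ range over
\[
 \calE_W=\{W^{1/2}z:\|z\|_2\le1\}.
\]
A query matrix $C\in\R^{q\times n}$ is \emph{admissible} if its rows lie in
$\range(K)$; these are the cross-blocks of positive semidefinite extensions of
$K$. The full fit predicts $CG^{-1}y$.

For $S\subseteq[n]=\{1,\ldots,n\}$, let $E_S$ have as columns the standard
basis vectors $e_i$, $i\in S$. Write $\R^S\subseteq\R^n$ for their span,
$y_S=E_S^\top y$, and $M_{SS}=E_S^\top ME_S$. A \emph{decoder} is any function
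$g$ of $y_S$ with values in $\R^q$. Its \emph{error} is
$\sup_{y\in\calE_W}\|CG^{-1}y-g(y_S)\|_2$, and it is \emph{minimax} if no
decoder has smaller error. The \emph{refit} and the \emph{canonical decoder}
return, respectively,
\begin{equation}\label{eq:rules}
 CE_SG_{SS}^{-1}y_S
 \qquad\text{and}\qquad
 CG^{-1}WE_SW_{SS}^{-1}y_S.
\end{equation}
Both are zero when $S=\varnothing$. For a scalar query $C=c^\top$, the
\emph{excess} $\varepsilon_S(c)$ is the squared error of the refit minus the
infimum of the squared errors of all decoders.

For $M\succ0$, write $\langle x,x'\rangle_M=x^\top Mx'$, with norm
$\|\cdot\|_M$. The orthogonal projection $P_S^Ma$ of $a$ onto $\R^S$ in this
inner product is the unique $x\in\R^S$ satisfying the normal equations
\begin{equation}\label{eq:normal}
 \bigl(M(a-x)\bigr)_i=0\qquad(i\in S).
\end{equation}
Thus $P_S^M=E_SM_{SS}^{-1}E_S^\top M$. For $C=c^\top$ and $a=G^{-1}c$, the full
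fit is $a^\top y$, and the two rules in \eqref{eq:rules} read
\begin{equation}\label{eq:projections}
 (P_S^Ga)^\top y
 \qquad\text{and}\qquad
 (P_S^Wa)^\top y.
\end{equation}

\section{Projections, Right Angles, and Compatibility}\label{sec:proof}
We first turn each risk test into an equality of projections.

\subsection{The Recovery Baseline}
\begin{lemma}[Zero excess means equal projections]\label{lem:projection}
For every $S\subseteq[n]$ and scalar query $c=Ga$, the canonical decoder is
minimax, and $\varepsilon_S(c)=0$ if and only if $P_S^Ga=P_S^Wa$.
\end{lemma}
\begin{proof}
By Cauchy--Schwarz, the linear decoder $x^\top y$ with $x\in\R^S$ has error
$\|a-x\|_W$. This is uniquely minimized at $x=P_S^Wa$. Put $r=a-P_S^Wa$.
By \eqref{eq:projections}, it remains to show that no decoder has error below
$\|r\|_W$, and we may assume $r\ne0$. The two responses $y=\pm Wr/\|r\|_W$ lie
in $\calE_W$ and vanish on $S$ by \eqref{eq:normal}. Every decoder gives them
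the same answer, although $a^\top y=r^\top y=\pm\|r\|_W$.
\end{proof}

Minimaxity for $q>1$ follows. For a unit vector $h\in\R^q$, the
$h$-component of the canonical decoder is the canonical decoder for the scalar
query $h^\top C$. Its error is at most that of $h^\top g$, hence at most that of
$g$, for any decoder $g$. Now take the supremum over $h$.

\subsection{The Singleton and Pair Characterization}
Let $\calI=\{i:K_{ii}>0\}$ and $\calJ=[n]\setminus\calI$. Since $K\succeq0$,
its rows and columns indexed by $\calJ$ are zero. The \emph{kernel graph} joins
distinct $i,j\in\calI$ when $K_{ij}\ne0$. For $p=\{i,j\}$ with $i<j$, put
$\sigma_p=1$ if $K_{ij}\ge0$ and $\sigma_p=-1$ otherwise. Song's test query is
\[
 c_p=K(e_i+\sigma_pe_j)/\sqrt2.
\]

\begin{theorem}[Song's characterization]\label{thm:main}
For all $K\succeq0$, $\lambda>0$ and $W\succ0$, these conditions are equivalent.
\begin{enumerate}
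\item $\varepsilon_{\{i\}}(c_p)=\varepsilon_{\{j\}}(c_p)=\varepsilon_p(c_p)=0$
 whenever the pair $p=\{i,j\}$ intersects $\calI$.
\item $W_{\calI\calJ}=0$, and $W_{\calI\calI}=DG_{\calI\calI}$ for a positive
 diagonal matrix $D$ whose diagonal is constant on the components of the kernel
 graph. Nothing further is required of $W_{\calJ\calJ}$.
\item The refit coincides with the canonical minimax decoder for all
 $S\subseteq[n]$ and all admissible $C$.
\end{enumerate}
Either of $\calI,\calJ$ may be empty. When $\calJ$ is empty, condition 2 reads
$W=DG$, whatever the rank of $K$.
\end{theorem}
\begin{proof}
Condition 2 says exactly that there are $d_1,\ldots,d_n>0$ with
\begin{equation}\label{eq:rows}
 W_{ij}=d_iG_{ij}\qquad(i\in[n],\ j\in\calI).
\end{equation}
Indeed, $G_{\calJ\calI}=0$, and constancy on components is automatic because
$W_{ij}=W_{ji}$ forces $d_i=d_j$ on each edge.

\smallskip\noindent$1\Rightarrow2$.
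Take $d_i=W_{ii}/G_{ii}$, which settles \eqref{eq:rows} for $i=j$.
Let $j\in\calI$, $i\ne j$ and $p=\{i,j\}$. Put $c=K(\sigma_pe_i+e_j)$, which is
$\pm\sqrt2\,c_p$ in either order of $i,j$, and $a=G^{-1}c$.
By Lemma~\ref{lem:projection} and linearity, the two inner products give $a$
the same projection $u$ onto the line $\R e_i$ and the same projection $v$ onto
the plane $\R^p$.

These feet differ. If $v=u=te_i$, then \eqref{eq:normal} for $G$ and $p$ gives
$(c_i,c_j)=t(G_{ii},G_{ij})$. But $c_i=\sigma_pK_{ii}+K_{ij}$ and
$c_j=|K_{ij}|+K_{jj}$, so
\begin{equation}\label{eq:distinct}
 G_{ii}c_j-G_{ij}c_i=\det K_{pp}+\lambda\bigl(|K_{ij}|+K_{jj}\bigr)>0.
\end{equation}
In both inner products, $a-u$ and $a-v$ are perpendicular to $e_i$, and hence so
is $v-u\in\R^p$. The rows $(G_{ii},G_{ij})$ and $(W_{ii},W_{ij})$ thus
annihilate the same nonzero vector of $\R^2$. They are therefore proportional,
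which is \eqref{eq:rows}.

\smallskip\noindent$2\Rightarrow3$.
Both rules act row by row, so take $c\in\range(K)$, $a=G^{-1}c$ and
$r=a-P_S^Ga$. For $k\in\calJ$ we have $c_k=0$, and row $k$ of $G$ is
$\lambda e_k^\top$. The solutions of $Ga=c$ and $G_{SS}x_S=c_S$ therefore vanish
at all indices in $\calJ$, so $r\in\R^{\calI}$. Now \eqref{eq:rows} gives
\[
 (Wr)_i=d_i(Gr)_i=0\qquad(i\in S),
\]
that is, $P_S^Ga=P_S^Wa$.

\smallskip\noindent$3\Rightarrow1$.
Each $c_p$ lies in $\range(K)$; apply Lemma~\ref{lem:projection}.
\end{proof}

\subsection{Tests at Fixed Queries}\label{sec:fixed}
In the step $1\Rightarrow2$, the form of $c_p$ served only to make the
determinant in \eqref{eq:distinct} nonzero. The same proof therefore covers
other queries.

\begin{corollary}[One generic query suffices]\label{cor:fixed}
Let $C$ be admissible, with columns satisfying
\begin{equation}\label{eq:separating}
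 G_{ii}C_{:j}\ne G_{ij}C_{:i}\qquad(j\in\calI,\ i\ne j).
\end{equation}
The conditions of Theorem~\ref{thm:main} hold if and only if
$\varepsilon_S(c)=0$ for every row $c^\top$ of $C$ and every singleton or pair
$S$. Hypothesis \eqref{eq:separating} holds for the training queries $C=K$.
It also holds for $C=c^\top$ whenever $c\in\range(K)$ avoids a union of at most
$n(n-1)$ proper subspaces of $\range(K)$, which depend only on $K$ and
$\lambda$.
\end{corollary}
\begin{proof}
Condition 3 makes all these excesses zero. Conversely, for each $j\in\calI$ and
$i\ne j$, run the step $1\Rightarrow2$ with a row of $C$ for which
$G_{ii}c_j-G_{ij}c_i\ne0$. At $c=Ke_j$ this linear form equals
$\det K_{pp}+\lambda K_{jj}>0$. Thus $C=K$ satisfies \eqref{eq:separating}, and
each form vanishes only on a proper subspace of $\range(K)$.
\end{proof}

For a kernel with positive diagonal, this gives $n(n+1)/2$ scalar tests at one
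query, where condition 1 lists $3n(n-1)/2$ tests at pair-specific queries.

\smallskip\noindent\emph{Exceptional queries.}
\citet{song2026} gives an example with $n=5$ and $c=e_1$ in which every
singleton and pair passes but a triple fails. There $c_2=c_3=0$, so
\eqref{eq:separating} is violated. Corollary~\ref{cor:fixed} shows that, for a
given nonzero kernel and ridge parameter, this behavior is confined to a set of
queries of measure zero in $\range(K)$.

\section{Implications and Limitations}
Each pair of distinct feet identifies one ratio $W_{ij}/W_{ii}$, and the ratios
with $j\in\calI$ are all that the normal equations use. This explains why
subsets of size at most two suffice and why the rank of $K$ plays no role.

The tests remain exact worst-case quantities for a given ellipsoid, and
Corollary~\ref{cor:fixed} makes no stability claim near the exceptional
subspaces. Song's quantitative certificates, selection bounds and experiments
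are separate results and are not treated here.

\begin{thebibliography}{7}

\bibitem[Cochran(1938)]{cochran1938}
William~G. Cochran.
\newblock The omission or addition of an independent variate in multiple linear
regression.
\newblock \emph{Supplement to the Journal of the Royal Statistical Society},
5(2):171--176, 1938.

\bibitem[Golomb and Weinberger(1959)]{golomb1959}
Michael Golomb and Hans~F. Weinberger.
\newblock Optimal approximation and error bounds.
\newblock In R.~E. Langer, editor, \emph{On Numerical Approximation}, pages
117--190. University of Wisconsin Press, 1959.

\bibitem[Itoh et~al.(2015)Itoh, Rouyer, and V{\^\i}lcu]{itoh2015}
Jin-ichi Itoh, Jo{\"e}l Rouyer, and Costin V{\^\i}lcu.
\newblock On the theorem of the three perpendiculars.
\newblock \emph{Elemente der Mathematik}, 70(2):71--78, 2015.

\bibitem[Kanagawa et~al.(2018)Kanagawa, Hennig, Sejdinovic, and
Sriperumbudur]{kanagawa2018}
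Motonobu Kanagawa, Philipp Hennig, Dino Sejdinovic, and Bharath~K.
Sriperumbudur.
\newblock Gaussian processes and kernel methods: A review on connections and
equivalences.
\newblock arXiv:1807.02582, 2018.

\bibitem[Kruskal(1968)]{kruskal1968}
William Kruskal.
\newblock When are Gauss--Markov and least squares estimators identical?
A coordinate-free approach.
\newblock \emph{Annals of Mathematical Statistics}, 39(1):70--75, 1968.

\bibitem[Micchelli and Rivlin(1977)]{micchelli1977}
Charles~A. Micchelli and Theodore~J. Rivlin.
\newblock A survey of optimal recovery.
\newblock In \emph{Optimal Estimation in Approximation Theory}, pages 1--54.
Springer, 1977.

\bibitem[Song(2026)]{song2026}
Yuha Song.
\newblock Label geometry and certified kernel subset refitting.
\newblock arXiv:2611.36782, 2026.

\end{thebibliography}
\end{document}
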